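# LINEAR FINITE ELEMENTS FOR DIRICHLET CONTROL WITH FINITELY MANY PARAMETERS IN CONVEX POLYGONS: THE BEST ORDER ON QUASI-UNIFORM MESHES IS TWO, FOUR, OR INFINITE

Claude

*Autonomous unpublished manuscript*

□ *We determine how far the second-order error estimate for Dirichlet control problems with finitely many parameters can be improved by the choice of the mesh. We treat the Poisson equation in a convex polygon with $H^2$ control profiles and box constraints, discretized by linear triangular elements with $L^2$-projected boundary data. For every set of data, exactly one of three cases occurs: the control error is of exact order two on all quasi-uniform mesh families; its best order over these families is four; or it vanishes on some family. The families and their shape constants may depend on the data. For the Laplace equation the first case never occurs, and the second is characterized by explicit identities.*

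**Keywords** Dirichlet boundary control; Finite elements; Lower error bounds; Superconvergence.

**AMS Subject Classification** 65N30; 65N15; 65N50; 49M25.

## 1. INTRODUCTION

This paper is about lower bounds for the discretization error in elliptic Dirichlet control problems with a finite dimensional control. For such problems, Vexler [18] obtained an error estimate of order $h^2$ on quasi-uniform meshes and observed this order numerically. We ask for which data it can be improved by a choice of mesh, and by how much.

Most other work on Dirichlet control provides upper bounds for controls in $L^2$ of the boundary, see, e.g., [1, 6, 7, 12, 16]. The orders reach $1$ on general quasi-uniform meshes and $3/2$ on superconvergence meshes [1, 7]. Lower bounds valid on all quasi-uniform meshes are known for Sobolev norms of the finite element error [11]. They do not settle our question, because a finite dimensional control depends on only finitely many signed integrals of this error. As in goal-oriented error estimation [4], these integrals are subject to cancellation. We are not aware of a published classification of the data for which cancellation is possible.

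Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and indicate other sets by a subscript. The control space $Q=\mathbb R^n$ carries the Euclidean norm $|\cdot|$, and

$$Q_{ad}=\{q\in Q\mid q_-\le q\le q_+\},\qquad q_-<q_+,\qquad Bq=\sum_{i=1}^nq_ig_i .$$

Given $f,\bar u\in L^2(\Omega)$ and $\alpha>0$, we consider:

$$\text{Minimize } J(q,u)=\frac12\|u-\bar u\|^2+\frac\alpha2|q|^2,\quad q\in Q_{ad}, \tag{1.1}$$

subject to

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=Bq\ \text{ on }\Gamma. \tag{1.2}$$

A family $\{\mathcal T_h\}$ of conforming triangulations, indexed by positive numbers accumulating at zero, is called *quasi-uniform* if, for some $\kappa$, each cell has diameter at most $\kappa h$ and contains a disc of radius $h/\kappa$. This includes shape regularity. Let $V_h$ be the space of continuous piecewise linear functions, $V_h^0=V_h\cap H^1_0(\Omega)$, and $\Pi_h$ the $L^2(\Gamma)$-projection onto the traces of $V_h$. The discrete optimal control $q_h$ minimizes $J(q_h,u_h)$ over $Q_{ad}$ subject to

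$$u_h\in V_h,\quad u_h|_\Gamma=\Pi_hBq_h,\quad(\nabla u_h,\nabla\phi_h)=(f,\phi_h)\quad\forall\phi_h\in V_h^0. \tag{1.3}$$

We will prove that, for $g_i\in H^2(\Omega)$ with linearly independent traces, exactly one of the following statements is true:

- $|q-q_h|$ is of exact order $h^2$ on *every* quasi-uniform family;
- $|q-q_h|\ge ch^4$ for small $h$ on *every* quasi-uniform family, and some family attains this order;
- $q_h=q$ for all small $h$ on some quasi-uniform family.

Thus an error of size $o(h^2)$ along a single sequence of meshes implies that order four is attainable, and an error of size $o(h^4)$ implies that the error can be removed. Theorem 3.1 gives a criterion for each case. In particular, *order two is never a barrier if $f=0$.*

**Remark 1.1.** The treatment of the boundary data in (1.3) is that of [1, 5]. It is the scheme of [18] with an $H^1$-stable interpolation operator whose trace is $\Pi_h$. Our meshes depend on the solution. Their purpose is to identify which lower bounds are true, and we do not propose them as an algorithm.

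In Section 2 we relate the control error to the error in the reduced gradient. Section 3 contains the classification and its proof. All three cases are illustrated in Section 4, and Section 5 lists the remaining questions.

## 2. OPTIMIZATION PROBLEM

The following assumption is in force throughout.

**Assumption 2.1.** The functions $g_1,\dots,g_n$ belong to $H^2(\Omega)$, and their traces on $\Gamma$ are linearly independent.

Eliminating the states gives strictly convex quadratic functionals $j$ and $j_h$ on $Q$, with unique minimizers $q$ and $q_h$ in $Q_{ad}$. From now on $u$ is the optimal state and $w=u-\bar u$. For $r\in Q$, let $v_r$ be the harmonic function with trace $Br$. The adjoint state $z\in H^1_0(\Omega)$ and the function $y_r\in H_0^1(\Omega)$ are defined by

$$-\Delta z=w,\qquad-\Delta y_r=v_r .$$

By convexity of $\Omega$, the functions $u,v_r,z,y_r$ lie in $H^2(\Omega)$, see [8]. For $r\ne0$, the analytic function $v_r$ is nonzero almost everywhere.

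The cone of critical directions and its polar are

$$R=\{r\in Q\mid j'(q)(r)=0,\ \ r_i\ge0\text{ if }q_i=q_{-,i},\ \ r_i\le0\text{ if }q_i=q_{+,i}\},$$

$$R^\circ=\{k\in Q\mid k\cdot r\le0\ \ \forall r\in R\}.$$

If no constraint is active, then $R=Q$ and $R^\circ=\{0\}$.

For $\phi\in H^2(\Omega)$, let $G_h\phi\in V_h$ have the trace $\Pi_h\phi$ and satisfy $(\nabla(\phi-G_h\phi),\nabla\phi_h)=0$ for all $\phi_h\in V_h^0$. We set

$$E_h\phi=\phi-G_h\phi,\qquad d_h=\nabla j(q)-\nabla j_h(q).$$

Note that $E_h$ annihilates affine functions. Since $j'(q)(r)=\alpha q\cdot r+(w,v_r)$ and $j_h'(q)(r)=\alpha q\cdot r+(w-E_hu,v_r-E_hv_r)$, we have

$$d_h\cdot r=(w,E_hv_r)+(v_r,E_hu)-(E_hu,E_hv_r). \tag{2.1}$$

Below, $I_h$ is the nodal interpolation operator. Unless stated otherwise, constants may depend on the data and the mesh family, but not on $h$. The next two propositions use standard arguments.

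**Proposition 2.2.** *On a quasi-uniform family,*

$$\|E_h\phi\|+h\|\nabla E_h\phi\|\le ch^2\|\nabla^2\phi\|\quad\forall\phi\in H^2(\Omega). \tag{2.2}$$

*Moreover, $|d_h|\le ch^2$ and*

$$d_h\cdot r=(\nabla E_hv_r,\nabla E_hz)+(\nabla E_hu,\nabla E_hy_r)+o(h^2). \tag{2.3}$$

*Proof.* Let $\Sigma_h$ be the union of the cells with a face on $\Gamma$. Then

$$\|\phi-\Pi_h\phi\|_\Gamma+\|\Pi_h\phi-I_h\phi\|_\Gamma\le2\|\phi-I_h\phi\|_\Gamma\le ch^{3/2}\|\nabla^2\phi\|_{\Sigma_h}.$$

Let $\tilde I_h\phi\in V_h$ agree with $\phi$ at interior nodes and with $\Pi_h\phi$ on $\Gamma$. By scaling,

$$\|\tilde I_h\phi-I_h\phi\|+h\|\nabla(\tilde I_h\phi-I_h\phi)\|\le ch^2\|\nabla^2\phi\|_{\Sigma_h}=o(h^2). \tag{2.4}$$

Céa's lemma now gives the gradient estimate in (2.2).

For $\psi\in H^2(\Omega)\cap H^1_0(\Omega)$, Green's formula and orthogonality yield

$$(-\Delta\psi,E_h\phi)=(\nabla E_h\psi,\nabla E_h\phi)-(\partial_n\psi-\Pi_h\partial_n\psi,\phi-\Pi_h\phi)_\Gamma. \tag{2.5}$$

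A partition of unity provides a smooth vector field $\omega$ with normal component $1$ on every side of $\Omega$. Since $\psi$ vanishes on $\Gamma$, its normal derivative is the trace of $\omega\cdot\nabla\psi\in H^1(\Omega)$. Hence $\|\partial_n\psi-\Pi_h\partial_n\psi\|_\Gamma\le ch^{1/2}\|\psi\|_{H^2(\Omega)}$, and the last term of (2.5) is bounded by $ch^2\|\psi\|_{H^2(\Omega)}\|\nabla^2\phi\|_{\Sigma_h}$.

The choice $-\Delta\psi=E_h\phi$ completes the proof of (2.2). The choices $\psi=z$ and $\psi=y_r$, inserted in (2.1), give the remaining assertions. □

**Proposition 2.3.** *On a quasi-uniform family, for small $h$,*

$$c_1|q-q_h|\le\max_{r\in R,\ |r|\le1}d_h\cdot r\le c_2|q-q_h|$$

*with $c_1,c_2>0$. In particular, $q_h=q$ if and only if $d_h\in R^\circ$.*

*Proof.* The eigenvalues of $j_h''$ lie between $\alpha$ and a constant. For a small fixed $\tau>0$, the map $F_h(p)=\operatorname{proj}_{Q_{ad}}(p-\tau\nabla j_h(p))$ is therefore a contraction with constant $1-\tau\alpha$ and fixed point $q_h$. Thus

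$$\tau\alpha|q-q_h|\le|F_h(q)-q|\le2|q-q_h|.$$

The cone $R$ is a product. Its $i$th factor is $\mathbb R$ if the $i$th constraint is inactive, $\{0\}$ if $\partial_ij(q)\ne0$, and a half-line otherwise. Since $d_h\to0$, inspection of these three cases gives $F_h(q)-q=\tau\operatorname{proj}_Rd_h$ for small $h$. The norm of $\operatorname{proj}_Rd_h$ is the stated maximum. □

## 3. SHARP ERROR ANALYSIS

Our criterion uses the periodic cell problem known from the asymptotic analysis of finite element errors, see [3]. Let $\mathcal P$ be a triangulation of the plane that is invariant under a lattice, with period cell $Y$ and finitely many triangles per period. For a symmetric $2\times2$ matrix $A$, put $p_A(x)=\frac12x\cdot Ax$.

Consider the periodic functions $e$ for which $p_A-e$ is continuous and piecewise linear on $\mathcal P$. The interpolation error of $p_A$ is one of them. Let $e_A$ be the one with mean zero and least Dirichlet energy on $Y$. It depends linearly on $A$, and we define the *error form*

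$$C_{\mathcal P}(A,A')=\frac1{|Y|}\int_Y\nabla e_A\cdot\nabla e_{A'}\,dx .$$

Let $\mathcal C$ be the closure of the set of all error forms. Since $C_{t\mathcal P}=t^2C_{\mathcal P}$, it is a cone. For a symmetric bilinear form $C$, define $m(x,C)\in Q$ by

$$m(x,C)\cdot r=C\big(\nabla^2v_r(x),\nabla^2z(x)\big)+C\big(\nabla^2u(x),\nabla^2y_r(x)\big).$$

We distinguish two mutually exclusive conditions on the data.

**(A)** $f\ne0$, and there is $r\in R\setminus\{0\}$ such that, for almost every $x\in\Omega$, we have $m(x,C)\cdot r\ge0$ for all $C\in\mathcal C$.

**(B)** $f=0$, the state $u$ is not affine, and there is $r\in R$ such that $u-\bar u=v_r$ and $u+v_r$ is affine.

**Theorem 3.1.** *Let $\Omega$ be a convex polygon and let Assumption 2.1 hold.*

(i) *Under* (A)*, every quasi-uniform family satisfies $c_1h^2\le|q-q_h|\le c_2h^2$ for small $h$, with $c_1>0$.*

(ii) *Under* (B)*, every quasi-uniform family satisfies $|q-q_h|\ge c_1h^4$ for small $h$, with $c_1>0$. Some quasi-uniform family $\{\mathcal T_h\}_{0<h<h_0}$ satisfies $|q-q_h|\le c_2h^4$.*

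(iii) *In all other cases, there is a quasi-uniform family $\{\mathcal T_h\}_{0<h<h_0}$ on which $q_h=q$.*

The proof has three ingredients. We first construct special elements of $\mathcal C$. We then show that every quasi-uniform family is asymptotically described by forms in $\mathcal C$, with a margin that produces the lower bound. Finally, we assemble meshes with a prescribed gradient error.

Flat triangles are known to constrain a finite element space [2, 10]. We arrange them so that the constraint becomes a given elliptic equation. The underlying tiling is one of those classified in [15]; for the relation between tilings of this kind and discrete harmonic functions, see [9]. We write $P:A=\operatorname{tr}(PA)$.

**Proposition 3.2.** *For every symmetric positive definite matrix $P$, the form $C^P(A,A')=(P:A)(P:A')$ belongs to $\mathcal C$.*

*Proof.* Let $a_1=(1,0)$ and $a_2=(1/2,\sqrt3/2)$. Give the lattice point $ka_1+la_2$ the color $k-l \bmod 3$, and let $\Lambda$ be the sublattice of color $0$. Let $T$ be the triangle with vertices $0,2a_1,2a_2$. The translates $T+\Lambda$ have disjoint interiors and cover each upward unit triangle of the lattice exactly once. The gaps between them are downward unit triangles.

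Each side of $T$ carries all three colors, and the three midpoints have different colors. Let $\tau_i$ and $\nu_i$ be a unit tangent and the outer unit normal of the side whose midpoint has color $i$. Then

$$\sum_i\nu_i=0,\qquad\sum_i\tau_i\cdot A\tau_i=\tfrac32\operatorname{tr}A. \tag{3.1}$$

Move every point of color $i$ by $\varepsilon\nu_i$. For a side with midpoint of color $i$, the moved endpoints $a^\pm$ and the moved midpoint $a^0$ satisfy

$$a^0-\tfrac12(a^++a^-)=\tfrac32\varepsilon\nu_i,\qquad\tfrac12(a^+-a^-)=\tau_i+O(\varepsilon).$$

Each side thus opens outward into a flat triangle $a^-a^0a^+$ with area of order $\varepsilon$. For small $\varepsilon>0$, the moved large triangles, the moved gaps, and the flat triangles form a conforming $\Lambda$-periodic triangulation $\mathcal P_\varepsilon$.

Up to a constant, a competitor in the cell problem is $p_A-\phi$, where $\phi$ is piecewise linear with value $p_A+\gamma_i$ at the nodes of color $i$, and $\sum_i\gamma_i=0$. Evaluating $\phi(a^0)-\frac12(\phi(a^+)+\phi(a^-))$, we obtain on the corresponding flat triangle

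$$3\varepsilon\,\nu_i\cdot\nabla(\phi-p_A)=3\gamma_i-\tau_i\cdot A\tau_i+O(\varepsilon|A|), \tag{3.2}$$

with a remainder independent of the $\gamma_i$.

If $\operatorname{tr}A=0$, then (3.1) permits the choice $\gamma_i=\frac13\tau_i\cdot A\tau_i$. The normal derivatives in (3.2) then stay bounded as $\varepsilon\to0$. So do the derivatives along $a^+-a^-$ and the gradients on all other triangles. Hence $C_{\mathcal P_\varepsilon}(A,A)$ is bounded.

If $\operatorname{tr}A\ne0$, then for any choice of the $\gamma_i$, one of the numbers $|3\gamma_i-\tau_i\cdot A\tau_i|$ is at least $\frac12|\operatorname{tr}A|$. Hence $C_{\mathcal P_\varepsilon}(A,A)\ge c/\varepsilon$.

Now let $F=P^{1/2}$ and $C_\varepsilon=C_{F\mathcal P_\varepsilon}$. By a change of variables, $C_\varepsilon(A,A)$ is comparable to $C_{\mathcal P_\varepsilon}(FAF,FAF)$, uniformly in $\varepsilon$. It is therefore bounded if $P:A=0$ and tends to infinity otherwise. Fix $A_0$ with $P:A_0=1$. Writing $A=(P:A)A_0+A_1$ and using the Cauchy–Schwarz inequality, we find $C_\varepsilon/C_\varepsilon(A_0,A_0)\to C^P$. □

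**Remark 3.3.** The inequality in (A) consequently implies, almost everywhere,

$$(P:\nabla^2v_r)(P:\nabla^2z)+(P:\nabla^2u)(P:\nabla^2y_r)\ge0 \tag{3.3}$$

for all positive definite $P$. For the identity matrix $I$, the left-hand side is

$$m(x,C^I)\cdot r=f(x)v_r(x). \tag{3.4}$$

Conversely, (3.3) for all *symmetric* $P$ implies the inequality in (A), because every positive semidefinite form is a sum of squares.

We turn to arbitrary quasi-uniform families. Let $U$ be a bounded open set covered by such a family, and let $\phi\in H^2(U)$. We call functions $e_h\in H^1(U)$ *scaled errors of $\phi$ on $U$* if

- $\phi-he_h$ is a finite element function on $U$;
- $(\nabla e_h,\nabla\phi_h)_U=0$ for all finite element functions $\phi_h$ compactly supported in $U$;
- $\|\nabla e_h\|_U$ is bounded and $\|e_h\|_U\to0$.

By (2.2), $h^{-1}E_h\phi$ is an example. The next proposition is a form of the cut-off argument of Nitsche and Schatz [14].

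**Proposition 3.4.** *Let $e_h$ and $e_h'$ be scaled errors of $\phi$ on $U$, and let $\zeta\in C_c^\infty(U)$. Then $\|\zeta\nabla(e_h-e_h')\|_U\to0$, and*

$$\limsup_{h\to0}\|\zeta\nabla e_h\|_U\le\limsup_{h\to0}h^{-1}\|\zeta\nabla(\phi-I_h\phi)\|_U\le c\|\zeta\nabla^2\phi\|_U. \tag{3.5}$$

*For $U=\Omega$ and $e_h=h^{-1}E_h\phi$, estimate* (3.5) *holds for all $\zeta\in C^\infty(\bar\Omega)$.*

*Proof.* Let $\chi_h$ be finite element functions that, near the support of $\zeta$, are bounded in $H^1$ and tend to zero in $L^2$. Since $\chi_h$ is affine on each cell $K$,

$$\|\nabla(\zeta^2\chi_h-I_h(\zeta^2\chi_h))\|_K\le c(\zeta)h\|\chi_h\|_{H^1(K)}.$$

Testing with $I_h(\zeta^2\chi_h)$ therefore gives

$$\int_U\zeta^2\nabla e_h\cdot\nabla\chi_h\,dx\to0,$$

and likewise for $e_h'$. The choice $\chi_h=e_h-e_h'$ proves the first assertion. The choice $\chi_h=e_h-h^{-1}(\phi-I_h\phi)$, the Cauchy–Schwarz inequality, and the cellwise interpolation estimate prove (3.5). For the last assertion, take $\chi_h=h^{-1}(\tilde I_h\phi-G_h\phi)\in V_h^0$ and use (2.4). □

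**Proposition 3.5.** *Every sequence $h\to0$ from a quasi-uniform family on $\Omega$ has a subsequence with the following property. There is a bounded measurable field $C(x)$ of positive semidefinite forms, the limit field, such that*

$$h^{-2}\nabla E_hp_A\cdot\nabla E_hp_{A'}\rightharpoonup C(\cdot)(A,A') \tag{3.6}$$

*as measures on $\bar\Omega$ for all symmetric $A,A'$, and*

$$h^{-2}d_h\to\int_\Omega m(x,C(x))\,dx. \tag{3.7}$$

*Moreover, let $U\subset\Omega$ be open.*

(i) *If, on each compact subset of $U$ and for small $h$, the mesh is a translate of $t_hh\mathcal P$, where $\mathcal P$ is periodic and $t_h\to t>0$, then $C=t^2C_{\mathcal P}$ a.e. in $U$.*

(ii) *If, on each compact subset of $U$ and for small $h$, the cells have diameters at most $\eta h$ and angles at least $\vartheta$, then $|C|\le c(\vartheta)\eta^2$ a.e. in $U$.*

*Proof.* The functions in (3.6) are bounded in $L^1(\Omega)$, so a subsequence converges as measures. By (3.5), the limits have bounded densities. We claim that

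$$h^{-2}\|\nabla E_h\phi\|^2\to\int_\Omega C(x)(\nabla^2\phi,\nabla^2\phi)\,dx\quad\forall\phi\in H^2(\Omega). \tag{3.8}$$

By (2.2) and density, we may assume that $\phi$ is smooth. Given $\varepsilon>0$, choose finitely many smooth $\zeta_l$ with $\sum_l\zeta_l^2=1$ on $\bar\Omega$, and matrices $A_l$ with $|\nabla^2\phi-A_l|\le\varepsilon$ on the support of $\zeta_l$. By (3.5),

$$\limsup_{h\to0}\sum_lh^{-2}\|\zeta_l\nabla E_h(\phi-p_{A_l})\|^2\le c\varepsilon^2 .$$

Thus $h^{-1}\|\nabla E_h\phi\|$ differs in the limit by at most $c\varepsilon$ from $\big(\sum_l\int\zeta_l^2\,C(A_l,A_l)\,dx\big)^{1/2}$. Letting $\varepsilon\to0$ gives (3.8). Polarization and (2.3) give (3.7).

For (i), let the mesh be $\xi_h+t_hh\mathcal P$. The function $e_A$ is orthogonal in energy to periodic finite element functions and hence, by periodization, to compactly supported ones. So $t_h^2h\,e_A((x-\xi_h)/(t_hh))$ are scaled errors of $p_A$. Their squared gradients converge weakly to $t^2C_{\mathcal P}(A,A)$, and the first assertion of Proposition 3.4 applies. Assertion (ii) follows from the first inequality in (3.5). □

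To combine different meshes, we embed pieces of them in a much finer background mesh. Subdividing segments at equal distances from a common vertex, as we do below, is a device from Delaunay mesh generation, cf. [17].

**Proposition 3.6.** *Let $D_1,\dots,D_N$ be open discs with disjoint closures contained in $\Omega$. For each $l$, let a quasi-uniform family on $\Omega$ or on $\mathbb R^2$ be given, all with the same index set. For every sufficiently small $\eta>0$, there is a quasi-uniform family on $\Omega$ such that:*

- *on each compact subset of $D_l$, it agrees with the $l$th family for small $h$;*
- *cells meeting the exterior of the closed discs have diameters at most $\eta h$, and their angles are bounded below independently of $\eta$.*

*If $Y$ is an open square containing $\bar\Omega$, there is also a quasi-uniform family of $Y$-periodic triangulations of the plane with these properties, the discs being repeated periodically.*

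*Proof.* Let $\mathcal S_h$ consist of the cells of the $l$th triangulation contained in $D_l$, for all $l$. Consider the faces of these cells together with the sides of $\Omega$. In the periodic case, take the faces and their translates instead.

There is $\theta\in(0,1]$ such that, for small $h$, these segments have length at least $\theta h$, and any two either meet at a common endpoint at an angle of at least $\theta$, or have distance at least $\theta h$. For disjoint faces of one triangulation, the last property holds because nodal basis functions have Lipschitz constant $O(1/h)$.

Set $s=\eta h/4$, with $\eta$ so small that $s\le\theta h\sin\theta/24$. On a segment of length $\ell$, mark the points at distances $0,s,\dots,\lfloor\ell/(3s)\rfloor s$ from either end. Divide the remaining middle part into equal pieces of length between $s$ and $2s$. Distinct marked points have distance at least $s\sin\theta$.

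The closed disc having a piece as its diameter contains no marked points except the ends of that piece. To see this, distinguish two cases.

- If the piece has distance at least $\theta h/4$ from both ends of its segment, then its distance from all other segments exceeds $s$.
- Otherwise it lies between distances $ks$ and $(k+1)s$ from an end $a$, and only segments issuing from $a$ can meet the disc. Their marked points in this range have distances from $a$ that are multiples of $s$. Apart from the ends of the piece, the disc lies in $\{ks<|x-a|<(k+1)s\}$.

Add a maximal set of points of the plane that have distance at least $2s$ from each other and from the marked points. None lies in one of the discs just considered. Every piece is therefore a face of any Delaunay triangulation of the resulting set. By maximality, all circumradii are at most $2s$. So the diameters are at most $\eta h$, and the sines of all angles are at least $\frac14\sin\theta$. In the periodic case we add whole orbits of points and resolve ties periodically. In the other case we keep only the triangles in $\bar\Omega$.

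Finally, remove the triangles inside cells of $\mathcal S_h$ and restore those cells. If a restored cell has faces on the boundary of $\bigcup\mathcal S_h$, join its barycenter to its vertices and to the marked points of these faces. The result is conforming and quasi-uniform, with a constant depending on $\eta$ but not on $h$. □

The following proposition is the source of the second-order lower bound.

**Proposition 3.7.** *Every limit field of a quasi-uniform family has the form*

$$C(x)=C'(x)+\beta(x)C^I,\qquad C'(x)\in\mathcal C,\quad\beta(x)\ge\beta_0\quad\text{a.e. in }\Omega,$$

*where $\beta_0>0$ depends only on $\kappa$.*

*Proof.* We first show that limit fields take values in $\mathcal C$. Let $D$ be a disc with $\bar D\subset\Omega$, and let $\mathcal P_h$ be the periodic triangulations that Proposition 3.6 provides for $D$ and the given family. Their cell solutions $e_{A,h}$ satisfy $\|\nabla e_{A,h}\|_Y\le ch$ by comparison with the interpolation error, and $\|e_{A,h}\|_Y\le ch^2$ by duality on the torus. Hence $h^{-1}e_{A,h}$ are scaled errors of $p_A$ on every bounded open set.

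By Proposition 3.4, every weak limit of $h^{-2}|\nabla e_{A,h}|^2$ has a bounded density. This density equals $C(x)(A,A)$ in $D$ and is at most $c\eta^2|A|^2$ in $Y\setminus\bar D$, with $c$ independent of $\eta$. Therefore

$$\limsup_{h\to0}\Big|\,|Y|h^{-2}C_{\mathcal P_h}-\int_DC(x)\,dx\Big|\le c\eta^2 .$$

Since $\mathcal C$ is a closed cone and $\eta$ is arbitrary, the mean of $C$ over $D$ lies in $\mathcal C$. Lebesgue's differentiation theorem gives $C(x)\in\mathcal C$ a.e.

Now split each cell $K$ into three at its barycenter. The refined family is quasi-uniform and has the same boundary mesh. Let $E_h'$ be its error operator. Along a further subsequence it has a limit field $C'$, which takes values in $\mathcal C$ by the first step.

The new nodal basis function $b_K$ satisfies $\int_K\nabla b_K\,dx=0$, so it is orthogonal in energy to $V_h$. Also, $(\nabla p_A,\nabla b_K)=-\frac13|K|\operatorname{tr}A$. Hence, on $K$,

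$$E_hp_A=E_h'p_A-\frac{|K|\operatorname{tr}A}{3\|\nabla b_K\|^2}\,b_K .$$

The two terms are orthogonal in energy on $K$, which gives

$$h^{-2}\|\nabla E_hp_A\|_K^2=h^{-2}\|\nabla E_h'p_A\|_K^2+(\operatorname{tr}A)^2\int_K\beta_h\,dx,\qquad\beta_h|_K=\frac{|K|}{9h^2\|\nabla b_K\|^2}.$$

The functions $\beta_h$ lie between positive constants depending only on $\kappa$. Multiply this identity by the value of a continuous test function at the barycenter, sum over $K$, and pass to a weak-$*$ limit $\beta$ of $\beta_h$. The assertion follows. □

It remains to construct meshes with a prescribed gradient error. Let $X\subset\Omega$ be the set of common Lebesgue points of the integrable functions $m(\cdot,C)$. It has full measure, since $m$ is linear in $C$. Let $M\subset Q$ be the convex cone of all finite sums of vectors $m(x,C_{\mathcal P})$ with $x\in X$ and $\mathcal P$ periodic, including the empty sum. Let $L$ be its linear span.

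**Proposition 3.8.** *Let $\bar m$ lie in the interior of $M$ relative to $L$, and let $\Theta$ be any linear projection of $Q$ onto $L$. Then there are $\lambda>0$ and a quasi-uniform family $\{\mathcal T_h\}_{0<h<h_0}$ with*

$$\Theta d_h=\lambda h^2\bar m .$$

*Proof.* We may assume $L\ne\{0\}$. Choose generators of $M$ that span $L$. Subtracting a small multiple of their sum from $\bar m$ leaves an element of $M$. Hence

$$\bar m=\sum_{l=1}^Nm_l,\qquad m_l=m(x_l,C_l),\qquad C_l=C_{\mathcal P_l},$$

where the $m_l$ span $L$. Choose linear functionals $\ell_l$ on $L$ with $s=\sum_l\ell_l(s)m_l$ for all $s\in L$.

Let $\sigma$ be a smooth function that equals $1$ on the unit disc and has compact support in the open disc of radius $2$. Put $t_l(s)=(1+\ell_l(s))^{1/4}$. Fix $\delta>0$ so small that, for $|s|\le\delta$, these numbers lie in $[\frac12,\frac32]$ and the maps $x\mapsto(t_l(s)-1)\sigma(x)x$ have Lipschitz constant at most $\frac12$. By construction,

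$$\sum_lt_l(s)^4m_l=\bar m+s .$$

Write $D(\xi,\rho)$ for the disc with center $\xi$ and radius $\rho$, and let $\xi_l=x_l+(5l\rho,0)$. For small $\rho$, the discs $D(\xi_l,2\rho)$ have disjoint closures in $\Omega$, even if some of the $x_l$ coincide. Set

$$\Phi(s)=\frac1{\pi\rho^2}\sum_lt_l(s)^2\int_{D(\xi_l,t_l(s)\rho)}m(x,C_l)\,dx .$$

As the $x_l$ are Lebesgue points, we can fix $\rho$ such that

$$|\Theta\Phi(s)-\bar m-s|\le\delta/2\quad\text{for }|s|\le\delta. \tag{3.9}$$

Apply Proposition 3.6 to the families $h\mathcal P_l$ and the discs $D(\xi_l,\rho)$. Move the nodes of the resulting mesh by

$$\Psi_s(x)=x+\sum_l(t_l(s)-1)\,\sigma\Big(\frac{x-\xi_l}\rho\Big)(x-\xi_l).$$

For fixed $\eta$ and small $h$, the map $I_h\Psi_s-\mathrm{id}$ has Lipschitz constant at most $\frac34$ and vanishes near $\Gamma$. So $I_h\Psi_s$ is a bi-Lipschitz map of $\bar\Omega$ onto itself. The moved meshes $\mathcal T_h(s)$ are thus conforming and quasi-uniform, uniformly in $s$. Their gradient errors $d_h(s)$ are continuous in $s$, because the finite element matrices and load vectors depend continuously on the nodes.

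Consider any sequences $h\to0$ and $s_h\to s$. By Proposition 3.5 (i) and (ii), each limit field of $\mathcal T_h(s_h)$ equals $t_l(s)^2C_l$ in $D(\xi_l,t_l(s)\rho)$ and is $O(\eta^2)$ almost everywhere else. By (3.7) and compactness of the ball $\{s\in L\mid|s|\le\delta\}$,

$$\limsup_{h\to0}\ \sup_{|s|\le\delta}\Big|\frac{d_h(s)}{\pi\rho^2h^2}-\Phi(s)\Big|\le c\eta^2,$$

with $c$ independent of $\eta$. Fix $\eta$ with $c\eta^2\|\Theta\|<\delta/2$. By (3.9), for all small $h$ the continuous map

$$s\mapsto s+\bar m-\frac{\Theta d_h(s)}{\pi\rho^2h^2}$$

sends this ball into itself. Brouwer's theorem gives a fixed point $s_h$. The meshes $\mathcal T_h(s_h)$ have the required property with $\lambda=\pi\rho^2$. □

We can now prove Theorem 3.1.

*Proof.* Let $M^*=\{r\in Q\mid k\cdot r\ge0\ \ \forall k\in M\}$. By the definitions of $X$ and $\mathcal C$, a vector $r$ lies in $M^*$ if and only if, for almost every $x$, we have $m(x,C)\cdot r\ge0$ for all $C\in\mathcal C$. Thus (A) says that $f\ne0$ and $M^*\cap R\ne\{0\}$.

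*Case 1: (A) holds.* For the direction $r$ in (A), Remark 3.3 gives $fv_r\ge0$, and $fv_r$ is not the zero function. By Propositions 3.5 and 3.7, every sequence $h\to0$ has a subsequence along which

$$h^{-2}d_h\cdot r\to\int_\Omega\big(m(x,C'(x))\cdot r+\beta fv_r\big)\,dx\ge\beta_0\int_\Omega fv_r\,dx>0 .$$

Propositions 2.2 and 2.3 now give (i).

*Case 2: $f\ne0$ and (A) fails.* If $r\perp L$, then $\pm r\in M^*$. By (3.4), $fv_r=0$, and so $r=0$. Hence $L=Q$, and $M$ has interior points.

Suppose that none of them lies in $R^\circ$. Separating the two convex cones gives a nonzero $r\in M^*\cap R^{\circ\circ}=M^*\cap R$, which is excluded. We can therefore apply Proposition 3.8 with some $\bar m\in R^\circ$ and $\Theta=\mathrm{id}$. This gives $d_h\in R^\circ$, and so $q_h=q$.

*Case 3: $f=0$.* Let $r\in M^*$. For almost every $x$, the quadratic function of $P$ in (3.3) is nonnegative near $P=I$ and vanishes there. Its derivative at $I$ must vanish too. Since $\Delta u=\Delta v_r=0$, this means

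$$w\,\nabla^2v_r+v_r\,\nabla^2u=0\quad\text{a.e. in }\Omega. \tag{3.10}$$

In each subcase below we deduce that $M^*=L^\perp$. The closure of $M$ is then $M^{**}=L$, and convexity gives $M=L$. Consequently, Proposition 3.8 applies with $\bar m=0$: for any projection $\Theta$ onto $L$, some quasi-uniform family satisfies

$$\Theta d_h=0. \tag{3.11}$$

*Case 3a: $u$ is affine.* For $r\in M^*$, equation (3.10) and analyticity of $v_r$ show that $w=0$ or $v_r$ is affine. In both cases $m(\cdot,C)\cdot r=0$ for all $C$, so $M^*=L^\perp$. Moreover, (2.1) gives $d_h\cdot r=0$ on every mesh. Hence $d_h\in L$, and (3.11) yields $d_h=0$ and $q_h=q$.

*Case 3b: $u$ is not affine.* Let $r\in M^*\setminus\{0\}$. The functions

$$W_u=\partial_{11}u-\mathrm i\,\partial_{12}u,\qquad W_r=\partial_{11}v_r-\mathrm i\,\partial_{12}v_r$$

are holomorphic, and $wW_r+v_rW_u=0$ by (3.10). Since $v_rW_u\ne0$ a.e., the quotient $W_u/W_r=-w/v_r$ is a nonzero meromorphic function with real values. It is therefore a constant $-\mu\ne0$. The vector $r^*=\mu r$ satisfies

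$$w=v_{r^*},\qquad u+v_{r^*}\text{ is affine}. \tag{3.12}$$

If (3.12) has no solution, it follows that $M^*=\{0\}$ and $L=Q$. Then (B) fails, and (3.11) gives $q_h=q$.

Otherwise the solution $r^*$ is nonzero, and it is unique by Assumption 2.1. We have $z=y_{r^*}$ and $\nabla^2u=-\nabla^2v_{r^*}$, so $m(\cdot,C)\cdot r^*=0$ for all $C$. Thus $M^*=\mathbb Rr^*=L^\perp$. Since $E_hu=-E_hv_{r^*}$, identity (2.1) becomes

$$d_h\cdot r^*=\|E_hv_{r^*}\|^2\quad\text{on every mesh}. \tag{3.13}$$

Suppose that $r^*\notin R$, so that (B) fails. There is $k\in R^\circ$ with $k\cdot r^*>0$. Let $\Theta$ be the projection onto $L$ along $k$. By (3.11) and (3.13), $d_h$ is a nonnegative multiple of $k$, and hence $q_h=q$. This completes the proof of (iii).

Finally, suppose that $r^*\in R$, which is condition (B). The Hessian of $v_{r^*}$ is bounded away from zero on some closed disc in $\Omega$. By Taylor expansion and scaling, the $L^2(K)$-distance of $v_{r^*}$ from the affine functions is at least $ch^3$ on each cell $K$ in this disc, for small $h$. There are at least $ch^{-2}$ such cells, so

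$$\inf_{\phi_h\in V_h}\|v_{r^*}-\phi_h\|\ge ch^2, \tag{3.14}$$

a special case of the lower bounds in [11]. Now (3.13) and Proposition 2.3 give $|q-q_h|\ge c_1h^4$. For the upper bound, use (3.11) with the orthogonal projection. Then $|d_h|=\|E_hv_{r^*}\|^2/|r^*|\le ch^4$, which proves (ii). □

## 4. EXAMPLES

The criteria of Theorem 3.1 can often be checked by hand.

**Example 4.1 (order two occurs for every $B$).** Let $0$ be an interior point of $Q_{ad}$, fix $r\ne0$, and take $f=v_r$ and $\bar u=y_r$. Then $q=0$, $u=y_r$, and $z=0$. Hence

$$m(x,C)\cdot r=C(\nabla^2y_r,\nabla^2y_r)\ge0 .$$

For these data, the order in [18] cannot be improved on any quasi-uniform family.

**Example 4.2 (order four).** Let $n=1$ and $f=0$, and suppose that $v=v_1$ is not affine. Take $\bar u=v$ and $Q_{ad}=[-1,1]$. Then $q=\|v\|^2/(\alpha+\|v\|^2)$, and (B) holds exactly when $\alpha=\|v\|^2$. In that case, direct computation gives

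$$q-q_h=\frac{\|v-G_hv\|^2}{2(\|v\|^2+\|G_hv\|^2)} .$$

For every other $\alpha>0$, some quasi-uniform family gives the exact control.

**Example 4.3 (a constant boundary value).** Let $n=1$ and $g_1=1$. Suppose that the constraints are inactive and that $f\in L^2(\Omega)$ is real analytic in $\Omega$. Then (A) holds if and only if $f$ is a nonzero constant. For all other such $f$, case (iii) applies.

To prove this, let $\psi=y_1$, so that $-\Delta\psi=1$ and $m(x,C)\cdot r=r\,C(\nabla^2u,\nabla^2\psi)$. If $f$ is a nonzero constant, then $u=q+f\psi$, and (A) holds with $r=f$. If $f=0$, then $u$ is constant and (B) fails.

Conversely, assume (A). The function $\psi$ belongs to $C^1(\bar\Omega)$ and is smooth up to the open sides of $\Omega$, see [8]. Its normal derivative vanishes at the corners and is negative on the open sides by Hopf's lemma. So at some boundary point $\partial_\tau\partial_n\psi\ne0$, while $\partial_\tau^2\psi=0$. Hence $\det\nabla^2\psi<0$ on an open subset of $\Omega$.

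At points of this subset, the hyperplane $\{P\mid P:\nabla^2\psi=0\}$ contains positive definite matrices, and $P:\nabla^2\psi$ changes sign across it. By (3.3), $P:\nabla^2u$ vanishes on this hyperplane. So $\nabla^2u$ is a multiple of $\nabla^2\psi$, and taking traces gives $\nabla^2u=f\nabla^2\psi$. Symmetry of third derivatives yields $\nabla^2\psi\,(\partial_2f,-\partial_1f)^T=0$. Thus $\nabla f=0$ on an open set, and $f$ is constant by analyticity.

**Example 4.4 (a sign-changing source).** Take the functions of the numerical example in [18],

$$Bq=q_1+q_2\sin(2\pi x_2)+q_3\cos(2\pi x_2),\qquad f=10\sin(2\pi x_1)\sin(2\pi x_2),$$

on $\Omega=(0,1)^2$, but impose $u=Bq$ on the whole boundary. Under the reflection $x_1\mapsto1-x_1$, every $v_r$ is even and $f$ is odd. So $fv_r\ge0$ is impossible for $r\ne0$. By (3.4), case (iii) applies for all $\bar u$, $\alpha$, and $Q_{ad}$.

**Example 4.5 (no improvement uniformly in the data).** Let $n$, $f$, $v$, and $Q_{ad}$ be as in Example 4.2, and fix a quasi-uniform family. For given $h$, write $G_hv=\lambda_hv+v_h^\perp$ with $(v_h^\perp,v)=0$. Since $\lambda_h\to1$, estimate (3.14), applied to $v$, gives $\|v_h^\perp\|\ge ch^2$. For $\bar u=v_h^\perp/\|v_h^\perp\|$ and small $h$, we obtain

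$$q=0,\qquad q_h=\frac{\|v_h^\perp\|}{\alpha+\|G_hv\|^2}\ge ch^2 .$$

Thus each fixed desired state admits at least order four on suitable meshes, but no family exceeds order two uniformly over $\|\bar u\|\le1$.

## 5. CONCLUSIONS

For problem (1.1)–(1.3) in a convex polygon, under Assumption 2.1, the best order of the control error over quasi-uniform triangulations is two, four, or infinite. Three questions are left open.

1. *The cone of error forms.* For $f=0$ the classification is explicit. For $f\ne0$, condition (A) involves the cone $\mathcal C$, which is independent of the data but which we have not determined in closed form. Remark 3.3 gives one explicit necessary condition and one explicit sufficient condition. The latter would also be necessary if Proposition 3.2 held for indefinite $P$.

2. *Prescribed angles.* Our families are shape regular uniformly in $h$, but their smallest angle depends on the data. We do not know the classification when a minimum angle is fixed in advance.

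3. *Other discretizations.* Nodal interpolation of the boundary data adds a boundary term to (2.3) that is in general not $o(h^2)$. This variant, quadrilateral elements, and mixed boundary conditions are not covered by Theorem 3.1.
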